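# Exact convex envelopes from piecewise αBB underestimators: a criterion in any dimension and a linear bound for univariate polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** The piecewise αBB method partitions the domain of a function, relaxes the function on every cell, and takes the convex envelope of the pieces. We determine when finitely many cells, with exactly computed α parameters, give the convex envelope of the function itself. For $\mathcal C^2$ functions on an $n$-dimensional box, with up to $2^n$ αBB functions per cell, we prove a necessary and sufficient condition. Under this condition every sufficiently fine partition is exact. It holds for all real-analytic univariate functions but fails for some $\mathcal C^\infty$ ones, so the univariate theorem of Gounaris and Floudas needs an additional hypothesis. We then bound the number of cells. Every univariate polynomial of degree $d$ has an exact nonuniform partition with $O(d)$ cells, whatever its coefficients and its interval. This order is optimal, whereas uniform partitions admit no such bound even for quartics. The bound extends to univariate analytic functions, with a growth exponent in place of the degree.

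**Keywords** Global optimization · Convex underestimation · αBB · Convex envelopes · Finite convergence

## 1 Introduction

Deterministic global optimization obtains its lower bounds from convex underestimators, and the best of these is the convex envelope. For a general $\mathcal C^2$ function, the αBB method (Maranas and Floudas 1994; Adjiman et al. 1998) builds an underestimator on a box $Q=\prod_v[l_v,u_v]$ by subtracting a quadratic:

$$P_{Q,\alpha}(x)=f(x)-\sum_{v=1}^n\alpha_v(x_v-l_v)(u_v-x_v).\tag{1}$$

The error shrinks quadratically with the box, which suggests applying (1) piecewise. Meyer and Floudas (2005) joined the pieces into a convex spline. Gounaris and Floudas (2008a) took the convex envelope $U$ of the pieces instead, and later treated several variables by projections (Gounaris and Floudas 2008b).

Theorem 1 of Gounaris and Floudas (2008a) asserts that, for every univariate $\mathcal C^2$ function, some finite uniform partition makes $U$ the convex envelope of $f$. Its proof puts a grid point at every inflection point. This presupposes finitely many inflection points in rational positions, and it gives no estimate of the number of cells.

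Related work has addressed other questions. Dym (2020) notes that αBB becomes exact near nondegenerate global minimizers, and Zhu et al. (2022) use piecewise αBB to approximate the set of minimizers. Sundar et al. (2020) construct polyhedral relaxations that reach the convex hull of a univariate graph in the limit. Li et al. (2026) compute the envelope of a univariate polynomial directly from its inflection points and bitangents. We know of no earlier characterization of finite exactness for piecewise αBB, and of no bound on the number of cells it requires.

With exactly computed α parameters, we prove the following.

1. On a box of any dimension, an exact partition exists if and only if $f$ satisfies a local convexity condition at its points of contact with affine minorants. In that case all sufficiently fine partitions are exact (Theorem 1). In one variable this covers every function with finitely many changes of curvature, wherever they lie. It also shows that the earlier theorem is false for general $\mathcal C^2$ functions.
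2. For univariate polynomials of degree $d\ge2$, the worst-case minimum number of cells lies between $d-2$ and $500d$. An analogous upper bound holds for univariate analytic functions (Theorem 2). This does not follow from counting inflection points, since a function with none can need arbitrarily many cells (Sect. 4).
3. In one variable, if an exact partition exists, a bisection procedure finds and certifies one without knowing the envelope. Its size is optimal up to a factor logarithmic in the size of the first exact dyadic grid (Theorem 3).

The proof of Theorem 2 charges cells to the complex roots of $f''$. Charging to complex roots is familiar from real root isolation (Sagraloff and Mehlhorn 2016), and our regions of influence are the classical Jensen discs.

## 2 Theoretical results

Let $f$ be $\mathcal C^2$ on a neighborhood of $D=\prod_{v=1}^n[a_v,b_v]$, and let $\phi$ be its convex envelope on $D$. A *partition* is a finite family of boxes, called *cells*, that have nonempty, pairwise disjoint interiors and union $D$. Its *mesh* is the longest side of a cell.

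A vector $\alpha\ge0$ is *admissible* for $Q$ if $\nabla^2f+2\operatorname{diag}(\alpha)\succeq0$ on $Q$. For $S\subseteq\{1,\dots,n\}$, let $\mathbf 1_S$ be its indicator vector. Let $t_S$ be the least $t\ge0$ for which $t\mathbf 1_S$ is admissible, if there is one; there always is for the full set. Define

$$P_Q=\max_S P_{Q,\,t_S\mathbf 1_S},\qquad \overline P_Q=\sup_{\alpha\text{ admissible}}P_{Q,\alpha}.\tag{2}$$

Let $U$ be the largest convex function on $D$ that is at most $P_Q$ on every cell $Q$. Define $\overline U$ from $\overline P_Q$ in the same way. Then $U\le\overline U\le\phi$. Our positive results concern $U$. Our negative results concern $\overline U$, so they apply to every valid choice of α, including those from interval arithmetic.

A cell is *exact* if $P_Q\ge\phi$ on it. Thus $U=\phi$ precisely when all cells are exact, and we then call the partition exact. We write $N^*(f)$ for the least number of cells in an exact partition.

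For $n=1$, both functions in (2) reduce to (1) with $\alpha=\max\{0,-\frac12\min_Qf''\}$. This is the construction of Gounaris and Floudas (2008a) with the sharpest bound on $f''$.

### 2.1 Tame minorants

Let $\ell\le f$ be an affine function on $D$. A *contact point* is a point $x\in D$ with $\ell(x)=f(x)$. At such a point put

$$S(\ell,x)=\{v:\partial_v(f-\ell)(x)\ne0\}.$$

Since $x$ minimizes $f-\ell$, every $v\in S(\ell,x)$ has $x_v\in\{a_v,b_v\}$, and the inward derivative of $f-\ell$ in that coordinate is positive. We call $\ell$ *tame* if, for every contact point $x$, there is $M\ge0$ such that

$$\nabla^2f+2M\operatorname{diag}(\mathbf 1_{S(\ell,x)})\succeq0\quad\text{on a neighborhood of }x\text{ in }D.\tag{3}$$

By a Schur complement argument, (3) holds whenever the block of $\nabla^2f(x)$ indexed by the complement of $S(\ell,x)$ is positive definite or empty.

*Illustrative example.* Suppose that $\partial_{vv}f<0$ on $D$ for all $v$ in a set $A$, and that the Hessian block of the remaining variables is positive definite on $D$. Then $A\subseteq S(\ell,x)$ at every contact point, since otherwise $f-\ell$ would become negative along a coordinate line. Hence all affine minorants are tame. One such function is $x_1^2+4x_1x_2-x_2^2$.

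### 2.2 Sweep algorithm

Let $n=1$ and $D=[a,b]$, and assume that

$$f''=\sigma q\ \text{ on }D,\qquad1\le\sigma\le2,\qquad q\ne0\text{ a real polynomial of degree }m.\tag{H}$$

Put $w=-q$ and $g=f-\phi\ge0$. Roots are counted with multiplicity. The following algorithm uses $\phi$, and its purpose is to bound $N^*(f)$.

For an interval $K$, let $\Theta(K)$ be the sum of the angles that $K$ subtends at the nonreal roots of $q$. This quantity is additive and continuous in $K$. If $q$ has $m_0$ real roots, then $\Theta(D)\le\pi(m-m_0)$.

Cut $D$ at the real roots of $q$ and, if $m\ge1$, at those of $q'$. Use at most $\frac32(m-m_0)$ further cuts to obtain $\Theta\le2\pi/3$ on every part. This gives at most $1+5m/2$ intervals, which we call *blocks*.

A block on which $q\ge0$ becomes a single cell. On any other block, $w$ is monotone and is positive in the interior. We call such a block *rising* if $w$ is nondecreasing. The remaining blocks are treated by reflection.

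In a rising block $[c,x_0]$, we test an interval $[x-r,x]$ by the inequality

$$w(x)\,r^2\le2g(x-r/2).\tag{4}$$

For $k=0,1,\dots$, proceed as follows:

- If $[c,x_k]$ satisfies (4), make it the last cell and stop.
- Otherwise choose $r_k\in(0,x_k-c)$ for which $J_k=[x_k-r_k,x_k]$ satisfies (4) with equality, and set $x_{k+1}=x_k-r_k$.

The cells $J_k$ are called *saturated*. The *steepness* of a saturated cell $J=[x-r,x]$ is

$$L(J)=\frac1r\int_J\log\frac{w(x)}{w(t)}\,dt.$$

### 2.3 Bisection algorithm

This algorithm also has $n=1$, but it uses neither $\phi$ nor (H). Let $P$ be the continuous function that equals $P_Q$ on each cell $Q$. Start with the single cell $D$, and repeat:

- Compute $U$, for example by the inner and outer algorithms of Gounaris and Floudas (2008a).
- Bisect every cell that contains a point where $U=P<f$. If there is no such cell, stop.

## 3 Tightness of the underestimator

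### 3.1 When a finite partition is exact

We begin with three lemmas that hold in every dimension. For $p\in\mathbb R^n$, let $\ell_p(x)=p\cdot x+\min_{y\in D}\{f(y)-p\cdot y\}$. Let $\Lambda=\max_v\max_D|\partial_vf|$.

**Lemma 1** *We have $\phi=\max\{\ell_p:p\in[-\Lambda,\Lambda]^n\}$ on $D$. In particular, $\phi$ is continuous.*

*Proof* The envelope of a continuous function on a compact convex set is the supremum of its affine minorants (Rockafellar 1970, Corollaries 12.1.1 and 17.2.1). Suppose that a minorant $\ell$ has slope $p_v>\Lambda$, and put $\tilde\ell=\ell+(p_v-\Lambda)(b_v-x_v)\ge\ell$. Let $x'$ be $x$ with $x_v$ replaced by $b_v$. Then

$$\tilde\ell(x)=\ell(x')-\Lambda(b_v-x_v)\le f(x')-\Lambda(b_v-x_v)\le f(x).$$

So $\tilde\ell$ is a larger minorant, with slope $\Lambda$ in coordinate $v$. Slopes below $-\Lambda$ are treated symmetrically. Finally, $\ell_p$ depends continuously on $p$, so the supremum is attained. □

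**Lemma 2** *Suppose that an affine function $\ell$ satisfies $\ell\le\overline U$ for some partition. If $x$ is a contact point, then every cell containing $x$ has an admissible vector that vanishes outside $S(\ell,x)$. Consequently, $\ell$ is tame.*

*Proof* Let $Q\ni x$ and $S=S(\ell,x)$. Choose signs $e_v$ such that $x_v+e_vs\in(l_v,u_v)$ for small $s>0$. Define

$$y_v(s)=x_v+e_vs\quad(v\notin S),\qquad y_v(s)=x_v+e_vs^2\quad(v\in S).$$

Then $(f-\ell)(y(s))=O(s^2)$. Since $\ell\le\overline P_Q$, there is an admissible $\alpha(s)$ with

$$\sum_v\alpha_v(s)\,(y_v(s)-l_v)(u_v-y_v(s))\le(f-\ell)(y(s))+s^2=O(s^2).$$

For some $c>0$, the coefficient of $\alpha_v(s)$ is at least $cs$ when $v\notin S$, and at least $cs^2$ when $v\in S$. Hence $\alpha(s)$ stays bounded as $s\to0$, and its components outside $S$ tend to zero. Any limit point is admissible and vanishes outside $S$.

The finitely many cells containing $x$ cover a neighborhood of $x$ in $D$. Taking $M$ to be the largest component of their vectors gives (3). □

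**Lemma 3** *Let $\mathcal L$ be a compact family of tame affine minorants. There is $h_0>0$ such that $P_Q\ge\ell$ on $Q$ for all $\ell\in\mathcal L$ and all boxes $Q\subseteq D$ with sides at most $h_0$.*

*Proof* Otherwise there are $\ell_k\in\mathcal L$, boxes $Q_k$ with longest sides $h_k\to0$, and points $y^k\in Q_k$ with $P_{Q_k}(y^k)<\ell_k(y^k)$. Pass to a subsequence with $\ell_k\to\ell\in\mathcal L$ and $y^k\to x$. The full index set in (2) gives $f-P_{Q_k}=O(h_k^2)$, so $x$ is a contact point of $\ell$.

Let $S=S(\ell,x)$, take $M$ from (3), and put $\tau_k=\sum_{v\in S}|y^k_v-x_v|$. For large $k$, the vector $M\mathbf 1_S$ is admissible for $Q_k$. Since $x_v\in\{a_v,b_v\}$ for $v\in S$, we obtain

$$f(y^k)-P_{Q_k}(y^k)\le Mh_k\tau_k.$$

Let $z^k$ be $y^k$ with its coordinates in $S$ replaced by those of $x$. Near $x$, and for large $k$, the inward derivatives of $f-\ell_k$ in these coordinates are at least some $c>0$. Therefore

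$$(f-\ell_k)(y^k)\ge(f-\ell_k)(z^k)+c\tau_k\ge c\tau_k.$$

Once $Mh_k\le c$, the two estimates give $P_{Q_k}(y^k)\ge\ell_k(y^k)$, a contradiction. □

**Theorem 1** *For a $\mathcal C^2$ function on a box of any dimension, the following are equivalent:*

*(a) $\overline U=\phi$ for some partition.*

*(b) Every affine minorant of $f$ is tame.*

*(c) $U=\phi$ for every partition of sufficiently small mesh.*

*Proof* Under (a), every affine minorant is at most $\overline U$, and Lemma 2 gives (b). Under (b), Lemma 3 applied to the family in Lemma 1 gives (c). Finally, (c) implies (a) because $U\le\overline U\le\phi$. □

**Corollary 1** *Let $n=1$. An exact partition exists if and only if $f''\ge0$ near every point of $D$ whose tangent line is a minorant of $f$ on $D$. In that case all sufficiently fine partitions are exact. The condition holds if $D$ is a finite union of intervals on each of which $f$ is convex or concave, and in particular if $f$ is real-analytic.*

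*Proof* Condition (3) is automatic when $S(\ell,x)=\{1\}$, and it is the stated condition when $S(\ell,x)=\emptyset$. For the last assertion, suppose that $f$ is concave on one side of $x$ and lies above its tangent at $x$. Then $f$ is affine on that side near $x$. □

Even when (b) fails, the lower bound is eventually exact for almost every linear perturbation. The genericity argument below is the classical one (Spingarn and Rockafellar 1979).

**Corollary 2** *Let $f$ be any $\mathcal C^2$ function on a box. For almost every $p\in\mathbb R^n$, all sufficiently fine partitions satisfy $\min_D(U-p\cdot x)=\min_D(f-p\cdot x)$.*

*Proof* Consider a face of $D$ whose free coordinates form the set $T$. By Sard's theorem for $\mathcal C^1$ maps between spaces of equal dimension, the critical values of $\nabla_Tf$ on this face form a null set. For $v\notin T$, the image of the face under $\nabla_{T\cup\{v\}}f$ is also null.

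Discard every $p$ whose corresponding projection lies in one of these finitely many null sets. For the remaining $p$, let $x$ be a contact point of $\ell_p$ in the relative interior of such a face. Then $S(\ell_p,x)$ is the complement of $T$. The block $\nabla^2_{TT}f(x)$ is positive semidefinite and nonsingular, or empty. Thus $\ell_p$ is tame, and Lemma 3 applies to $\{\ell_p\}$. □

### 3.2 How many cells are needed

Lemmas 4–8 concern the sweep algorithm under (H). We show that all but boundedly many saturated cells of a block are steep, and that only $O(m)$ cells in all of $D$ can be steep.

**Lemma 4** *If $w\ge0$ on $[s,t]\subseteq D$, then $g$ is concave there and*

$$g(x)\ge\int_s^t\frac{(\min\{x,y\}-s)(t-\max\{x,y\})}{t-s}\,w(y)\,dy\qquad(s\le x\le t).\tag{5}$$

*Moreover, the numbers $r_k$ of the sweep exist, and every cell it produces is exact.*

*Proof* On $[s,t]$, both $f$ and $-\phi$ are concave. The integral $\psi$ in (5) vanishes at $s$ and $t$, and $\psi''=-w$. Since $(f-\psi)''=(1-\sigma)w\le0$, the function $g-\psi$ is concave. It is nonnegative at both ends, which proves (5).

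In a rising block, $g$ is therefore concave and positive in the interior. Hence $g(x_k-r/2)$ is at least a positive multiple of $r$ for small $r$, and (4) holds strictly for such $r$. The intermediate value theorem provides $r_k$.

Now let $[x-r,x]$ satisfy (4). Its parameter obeys $\alpha\le w(x)$. If a point $t$ of this cell is at distance $\delta$ from the nearer end, concavity gives

$$g(t)\ge\frac{2\delta}{r}\,g(x-r/2)\ge w(x)\,r\delta\ge\alpha\,(t-x+r)(x-t).$$

So the cell is exact. A block with $q\ge0$ is exact because its parameter is zero. □

**Lemma 5** *The sweep of a rising block stops, and its saturated cells satisfy $L(J_k)\ge5$ for $k\ge130$.*

*Proof* Put $W_k=w(x_k)$ and $s_k=x_0-x_k$, and let $k\ge1$. Apply (5) on $[x_{k+1},x_0]$ at the midpoint of $J_k$, using $w\ge W_k$ on $[x_k,x_0]$. This gives

$$\frac{W_kr_k^2}{2}\ge\frac{W_kr_ks_k^2}{4(s_k+r_k)}.$$

Thus $r_k(s_k+r_k)\ge s_k^2/2$, and so $r_k\ge s_k/3$. It follows that $s_k\ge(4/3)^{k-1}r_0$, and the sweep stops.

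Next apply (5) on $[x_k,x_0]$ at the midpoint of $J_0$:

$$\frac{W_0r_0^2}{2}\ge\frac{W_k}{2}\cdot\frac{r_0}{2}\Big(s_k-\frac{r_0}{2}\Big)\ge\frac{W_kr_0s_k}{8}.$$

Hence $\Delta_k:=\log(W_0/W_k)\ge(k-1)\log\frac43-\log4$.

Let $t\in J_k$, and write $x_k=\mu t+(1-\mu)x_0$ with $\mu=s_k/(x_0-t)$. Let $\theta_z$ be the angle subtended by $[t,x_0]$ at a root $z$ of $q$. It is zero for real roots. Projecting onto the bisector of this angle, and then using the arithmetic–geometric mean inequality, gives

$$|x_k-z|\ge\cos(\theta_z/2)\,|t-z|^{\mu}|x_0-z|^{1-\mu}.$$

Since $\sum_z\theta_z\le2\pi/3$, we have $\prod_z\cos(\theta_z/2)\ge\cos(\pi/3)=\frac12$. Therefore $W_k\ge\frac12w(t)^\mu W_0^{1-\mu}$, which rearranges to

$$\log\frac{W_k}{w(t)}\ge(\Delta_k-\log2)\,\frac{x_k-t}{s_k}-\log2.$$

For $k\ge130$ we have $\Delta_k-\log2>35$. Averaging over $J_k$ and using $r_k\ge s_k/3$ gives $L(J_k)\ge\frac{35}{6}-\log2>5$. □

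In the next three lemmas, the cells are saturated cells from any of the rising blocks. For such a cell $J=[x-r,x]$, put $W=w(x)$. Call $t\in[a,x-r]$ a *return point* of $J$ if

$$|w(t)|\ge\frac{W}{16}\Big(\frac r{x-t}\Big)^3.$$

Let $y_J$ be the largest return point, with $y_J=-\infty$ if there is none.

**Lemma 6** *If $J'=[x'-r',x']$ and $y_J<x'\le x-r$, then $r'>2r$.*

*Proof* Let $\xi'$ and $\xi$ be the midpoints of $J'$ and $J$, and let $R=x-x'\ge r$. Since $\phi$ lies above its right tangent at $\xi'$, Taylor's formula for $f$ gives

$$g(\xi)\le g(\xi')+g'_+(\xi')(\xi-\xi')+\int_{\xi'}^{\xi}(\xi-t)f''(t)\,dt.$$

The function $g$ is concave and nonnegative on $J'$, so $g'_+(\xi')\le2g(\xi')/r'$. Also $g(\xi')=w(x')r'^2/2$ and $\xi-\xi'\le R+r'/2$. The first two terms therefore total at most $w(x')\,r'(r'+R)$.

We have $f''\le0$ on $J'$ and on $J$. The interval $[x',x-r]$ contains no return point, and $f''\le2|w|$ there. So the integral is at most

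$$\frac{Wr^3}{8}\int_{x'}^{x-r}\frac{dt}{(x-t)^2}\le\frac{Wr^2}{8}.$$

Suppose that $r'\le2r$. Then $r'(r'+R)\le6rR$. Since $w(x')<Wr^3/(16R^3)$, we obtain

$$\frac{Wr^2}{2}=g(\xi)<\frac{3Wr^2}{8}+\frac{Wr^2}{8},$$

which is impossible. □

For a root $z$ of $q$, let $I_z=[\operatorname{Re}z-|\operatorname{Im}z|,\ \operatorname{Re}z+|\operatorname{Im}z|]$ be the real diameter of its Jensen disc. Let $Z(J)$ consist of the roots for which $I_z$ meets $[y_J,x]$, read as $(-\infty,x]$ when $y_J=-\infty$. Put

$$\kappa(J,z)=\frac{r}{r+|x-z|}.$$

**Lemma 7** *We have $L(J)\le4+11\sum_{z\in Z(J)}\kappa(J,z)$.*

*Proof* We first show that, for $t\in J$,

$$\log\frac W{w(t)}\le4+\sum_{z\in Z(J)}\log\Big(1+\frac{2r}{|t-z|}\Big).\tag{6}$$

Suppose that $y_J=-\infty$. The left side equals $\sum_z\log(|x-z|/|t-z|)$. Each term is at most $\log(1+r/|t-z|)$. A root outside $Z(J)$ has $\operatorname{Re}z>x$, so its term is nonpositive. This gives (6).

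Suppose instead that $y=y_J$ is finite. Let $R=x-y\ge r$ and $\mu=(x-t)/R\le r/R$, so that $t=\mu y+(1-\mu)x$. Factoring $w$ gives

$$\log\frac W{w(t)}=\mu\log\frac W{|w(y)|}+\sum_zE_z,$$

where

$$E_z=\mu\log|y-z|+(1-\mu)\log|x-z|-\log|t-z|.$$

Because $y$ is a return point, the first term is at most

$$\frac rR\Big(\log16+3\log\frac Rr\Big)\le\log16+\frac3e<4.$$

The second derivative of $s\mapsto\log|s-z|$ has the sign of $(\operatorname{Im}z)^2-(s-\operatorname{Re}z)^2$. So for $z\notin Z(J)$ this function is concave on $[y,x]$, and $E_z\le0$. For any root,

$$|y-z|^\mu|x-z|^{1-\mu}\le\mu|y-z|+(1-\mu)|x-z|\le|x-z|+\mu R\le|t-z|+2r.$$

Thus $E_z\le\log(1+2r/|t-z|)$, and (6) follows.

It remains to average (6) over $J$. If $|x-z|\ge3r$, then $|t-z|\ge\frac12(r+|x-z|)$, and the term for $z$ is at most $4\kappa(J,z)$. If $|x-z|<3r$, then $\kappa(J,z)>\frac14$. The average of the term is largest when $z$ is the midpoint of $J$, so it is at most

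$$2\int_0^{1/2}\log(1+2/s)\,ds=5\log5-8\log2<\tfrac{11}4<11\,\kappa(J,z).\qquad\square$$

**Lemma 8** *For every root $z$, we have $\sum_{J:\,z\in Z(J)}\kappa(J,z)\le6$.*

*Proof* Write $I_z=[s_-,s_+]$. Every cell in the sum has its right end at or beyond $s_-$.

First consider the cells whose right end lies in $I_z$. The leftmost contributes at most $1$, and if $z$ is real it is the only one. The others lie inside $I_z$, have disjoint interiors, and contribute at most $r/|\operatorname{Im}z|$ each. This group therefore contributes at most $3$.

Number the remaining cells from left to right as $J^j=[x^j-r^{(j)},x^j]$, $j=1,2,\dots$. They satisfy $y_{J^j}\le s_+<x^j$. Hence

$$y_{J^{j+1}}<x^j\le x^{j+1}-r^{(j+1)},$$

and Lemma 6 gives $r^{(j)}>2r^{(j+1)}$. For $j\ge2$ we also have $|x^j-z|\ge x^2-x^1\ge r^{(2)}$. So this group contributes at most $1+\sum_{j\ge2}r^{(j)}/r^{(2)}\le3$. □

We can now bound the number of cells. For $\rho>1$, let $\mathcal E_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$.

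**Theorem 2** *Let $n=1$.*

*(i) Under (H), $N^*(f)\le500(m+1)$.*

*(ii) Every polynomial of degree $d\ge2$, on every compact interval, has $N^*(f)\le500d$. For each $d\ge2$, some polynomial of degree $d$ has $N^*(f)\ge d-2$ on a suitable interval.*

*(iii) Let $D=[-1,1]$, and let $f''\not\equiv0$ extend to a bounded holomorphic function on $\mathcal E_\rho$. Then*

$$N^*(f)\le C_\rho(1+\beta),\qquad\beta=\log\frac{\sup_{\mathcal E_\rho}|f''|}{\max_D|f''|},$$

*where $C_\rho$ depends only on $\rho$.*

*Proof* (i) By Lemmas 4 and 5, the sweep produces an exact partition. By Lemma 7, a saturated cell of a rising block with $L(J)\ge5$ has $\sum_{z\in Z(J)}\kappa(J,z)\ge1/11$. Lemma 8 shows that there are at most $66m$ such cells. Reflection gives the same bound for the blocks on which $w$ decreases.

By Lemma 5, each block has at most $131$ other cells, including its last one. The total is at most

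$$131\,(1+5m/2)+132m\le500(m+1).$$

(ii) For the upper bound, take $q=f''$ in (i). For the lower bound, let $k=\lfloor d/2\rfloor$ and

$$f(x)=(x+1)^{d-2k}\prod_{j=1}^k(x-j)^2,\qquad D=[0,k+1].$$

Apply Lemma 2 with $\ell=0$. In an exact partition, $f$ is convex on every cell containing one of $1,\dots,k$. Each interval $(j,j+1)$, $1\le j<k$, contains a point where $f''<0$, and a cell containing that point must lie inside $(j,j+1)$. These $k-1$ cells separate $k$ others, so there are at least $2k-1\ge d-2$ cells.

(iii) We verify (H) by a standard argument. Below, $C$ denotes constants that depend only on $\rho$. Normalize $F=f''$ so that $\sup_{\mathcal E_\rho}|F|=1$, and choose $x_*\in D$ with $|F(x_*)|=e^{-\beta}$. Fix $1<\rho_1<\rho_2<\rho$ depending only on $\rho$.

Map $\mathcal E_\rho$ conformally onto the unit disc, sending $x_*$ to $0$. Jensen's formula shows that $F$ has at most $C\beta$ zeros in $\overline{\mathcal E}_{\rho_1}$. Let $q_0$ be the monic real polynomial with these zeros, and let $H=F/q_0$.

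The maximum principle gives $|H|\le e^{C\beta}$ on $\mathcal E_{\rho_2}$, and we also have $|H(x_*)|\ge e^{-C\beta}$. Since $H$ has no zeros in $\mathcal E_{\rho_1}$, Harnack's inequality for $C\beta-\log|H|$ gives $|H|\ge e^{-C\beta}$ on $D$, with a larger $C$.

Bernstein's theorem states that a function holomorphic and bounded by $B$ on $\mathcal E_{\rho_2}$ is approximated on $D$, within $2B\rho_2^{-j}/(\rho_2-1)$, by its Chebyshev truncation of degree $j$ (Trefethen 2013, Theorem 8.2). Hence a real polynomial $q_1$ of degree at most $C(1+\beta)$ satisfies $|H-q_1|\le|H|/3$ on $D$. Then (H) holds with $q=\frac34q_0q_1$, and (i) applies. □

### 3.3 Finding an exact partition

**Theorem 3** *Let $n=1$. Whenever the bisection algorithm stops, $U=\phi$. Suppose that $f$ satisfies the condition of Corollary 1, and let $k$ be the least integer $k\ge0$ for which the uniform partition into $2^k$ cells is exact. Then the algorithm stops with at most $2+2k(N^*(f)-1)$ cells.*

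*Proof* Every value of $U$ can be written as $U(x)=\lambda P(s)+(1-\lambda)P(t)$, where $0\le\lambda\le1$, $x=\lambda s+(1-\lambda)t$, and $U=P$ at $s$ and $t$. At termination, $P=f$ at such points. Hence $U\ge\phi$, and so $U=\phi$.

If $Q'\subsetneq Q$, then $P_{Q'}\ge P_Q$ on $Q'$, with strict inequality wherever $P_{Q'}<f$. Thus subintervals of exact cells are exact. Moreover, a half of an exact cell is never bisected, because on it $P<f$ implies $P>\phi\ge U$. So every bisected cell is either $D$ or a half of an inexact dyadic interval.

Fix an exact partition with $N^*(f)$ cells. An inexact interval must contain one of its $N^*(f)-1$ breakpoints in its interior. There are therefore at most $N^*(f)-1$ inexact dyadic intervals at each of the levels $0,\dots,k-1$, and none at later levels. It follows that at most $1+2k(N^*(f)-1)$ bisections occur. □

## 4 Results for test functions

The results of this section are obtained by hand, and no numerical experiments are reported.

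*A smooth univariate counterexample.* On $[-1,1]$, let $f(x)=e^{-1/x^2}\sin^2(1/x)$ with $f(0)=0$. This $\mathcal C^\infty$ function is nonnegative and vanishes at $0$. It is convex on no neighborhood of $0$, since it is positive between its zeros $1/(j\pi)$. So $\ell=0$ is not tame. By Lemma 2, $\overline U$ takes a negative value for every partition. Theorem 1 of Gounaris and Floudas (2008a) thus fails for this function, even as a statement about the lower bound. Their 40 test functions are all real-analytic on their domains, and are covered by Corollary 1 and, after rescaling, by Theorem 2(iii).

*Uniform and nonuniform partitions.* Let $f(x)=(x^2-\delta^2)^2$ on an interval $D$ containing $[-\delta,\delta]$. Cut at $\pm c$, where $\delta^2/3\le c^2\le\delta^2/2$. The function is convex on the two outer cells. On the middle cell, $\alpha=2\delta^2$ and

$$P(x)=x^4+\delta^4-2\delta^2c^2\ge0=\phi(x).$$

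So three cells suffice for every $\delta$. In any exact partition, Lemma 2 forces a cell containing $0$ to lie inside $(-\delta,\delta)$. An exact uniform partition therefore needs more than $|D|/(2\delta)$ cells, which is unbounded as $\delta\to0$.

Test function 39 of Gounaris and Floudas (2008a) is $((x-\frac52)^2-\frac54)^2-1$ on $[-10,20]$. The three cells with breakpoints $7/4$ and $13/4$ give its entire envelope. In their table, the lower bound first becomes exact at 64 uniform cells.

*No bound in terms of inflection points.* Let $f(x)=-1/(x+\delta)$ on $[0,1]$, with $\delta>0$. This function is concave, and $f-\phi\le1/\delta$. A cell $[s,t]$ has $\alpha=(s+\delta)^{-3}$, so exactness at its midpoint requires $(t-s)^2\le4(s+\delta)^3/\delta$. In the variable $\zeta=1+x/\delta$, an exact cell that starts at $\zeta$ ends no later than $3\zeta^{3/2}$. Since $\zeta$ must pass from $1$ to $1+1/\delta$, we get $N^*(f)\to\infty$ as $\delta\to0$. Thus Theorem 2(ii) has no analogue for rational functions of bounded degree.

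*Two variables.* Here analyticity is not sufficient. The polynomial $(x_1^2+x_2)^2+x_2^2$ on $[-1,1]^2$ has its minimum at the origin, while $\partial_{11}f(0,x_2)=4x_2<0$ for $x_2<0$. So $\ell=0$ is not tame, and no partition gives the exact lower bound.

Failure can also persist under perturbation. Every $f$ sufficiently $\mathcal C^2$-close to $x_1^2+4x_1x_2+x_2^2$ on $[0,1]^2$ has an indefinite Hessian with positive entries. Such a function lies above its tangent plane at the origin, and that plane is not tame. Hence there is an open set of bivariate functions with no exact partition.

## 5 Conclusions

Finite exactness of piecewise αBB underestimation is decided, in every dimension, by the local condition (3). When that condition holds for all affine minorants, every sufficiently fine partition gives the convex envelope. When it fails, no partition into boxes and no valid choice of α does, although the lower bound still becomes exact for almost every linear perturbation.

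For univariate polynomials, the worst-case number of cells has exactly the order of the degree. The constant in Theorem 2 has not been optimized. The positive results assume exact α parameters, and we give no bound on the number of cells in several variables.

## References

Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs I. Theoretical advances. Comput. Chem. Eng. **22**, 1137–1158 (1998)

Dym, N.: Quasi branch and bound for smooth global optimization. arXiv:2005.13728 (2020)

Gounaris, C.E., Floudas, C.A.: Tight convex underestimators for $\mathcal C^2$-continuous problems: I. Univariate functions. J. Glob. Optim. **42**, 51–67 (2008a)

Gounaris, C.E., Floudas, C.A.: Tight convex underestimators for $\mathcal C^2$-continuous problems: II. Multivariate functions. J. Glob. Optim. **42**, 69–89 (2008b)

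Li, O., Ovalle, D., Poczos, B., Laird, C.D., Grossmann, I.E., Peña, J.: Efficient convexification of Kolmogorov–Arnold networks with polynomial functional forms via a continuous Graham scan approach. arXiv:2604.03871 (2026)

Maranas, C.D., Floudas, C.A.: Global minimum potential energy conformations of small molecules. J. Glob. Optim. **4**, 135–170 (1994)

Meyer, C.A., Floudas, C.A.: Convex underestimation of twice continuously differentiable functions by piecewise quadratic perturbation: spline αBB underestimators. J. Glob. Optim. **32**, 221–258 (2005)

Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

Sagraloff, M., Mehlhorn, K.: Computing real roots of real polynomials. J. Symb. Comput. **73**, 46–86 (2016)

Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)

Sundar, K., Sanjeevi, S., Nagarajan, H.: Sequence of polyhedral relaxations for nonlinear univariate functions. arXiv:2005.13445 (2020)

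Trefethen, L.N.: Approximation Theory and Approximation Practice. SIAM (2013)

Zhu, Q., Tang, L., Yang, X.: A modification piecewise convexification method for box-constrained non-convex optimization programs. arXiv:2206.14494 (2022)
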